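# On the parameter thresholds at which network centrality rankings reach their limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benzi and Klymko proved that walk-based centrality rankings tend to the degree and eigenvector rankings at the two ends of the parameter range. We determine when these limits are reached, up to ties, in the worst case over simple connected non-bipartite graphs with at most $n$ nodes and degrees at most $\Delta$, where $\Delta\le n$ exceeds an absolute constant. For every power series with positive coefficients, we find the degree threshold asymptotically as $\Delta\to\infty$, and we give a criterion for the eigenvector limit that is optimal, for large $n$, up to absolute constants in the exponents. It follows that the growth hypothesis of Benzi and Klymko is necessary as well as sufficient. The threshold is $1-\alpha\lambda_1=\Delta^{-\Theta(n^2)}$ for Katz centrality and $\beta=\Delta^{\Theta(n)}$ for the matrix exponential. Over all connected graphs with at most $n$ nodes we determine the latter up to a polynomial factor; it equals $\big((1+o(1))\,n/(2e\log n)\big)^n$. The eigenvector criterion also holds for primitive digraphs.

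## 1. Introduction

Many indices of node importance count walks and discount the long ones. Katz centrality, subgraph centrality and total communicability all have this form. Each is read from a matrix $f(tA)$, where $A$ is the adjacency matrix and the parameter $t$ controls the discount.

The main theorem of Benzi and Klymko [2, Theorem 5.1] describes the extreme choices of $t$. Small values give the degree ranking. Under a growth hypothesis on $f$, values near the upper end of the range give the eigenvector ranking. The theorem does not say how extreme $t$ must be, or whether the growth hypothesis is needed.

In this paper we answer both questions by replacing the two limits with finite thresholds and proving matching worst-case bounds. For graphs with at most $n$ nodes, the degree ranking is reached when $t$ is of order $n^{-2}$, and we find the exact constants. On connected non-bipartite graphs, the eigenvector ranking is reached once the terms of index at most $n^{Cn}$ make up at most a fraction $n^{-Cn^2}$ of the series $f(t\lambda_1)$. For each large $n$, a single graph shows that both scales are needed for every $f$. For the matrix exponential we also find the exact exponent.

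All graphs are unweighted, and all thresholds are worst-case. The lower bounds that depend on the maximum degree require it to exceed an absolute constant.

Section 2 fixes the notation. Section 3 contains the estimates behind the sufficient conditions, and section 4 constructs the extremal networks. The main theorem is stated and proved in section 5, and section 6 treats the exponential. Sections 7 and 8 discuss the results and earlier work, and section 9 concludes.

## 2. Background and definitions

Let $2\le\Delta\le n$ be integers. We write $\mathcal G(n,\Delta)$ for the simple, connected, non-bipartite graphs with at most $n$ nodes and degrees at most $\Delta$. This class is contained in $\mathcal D(n,\Delta)$, the class of digraphs with primitive adjacency matrix, at most $n$ nodes and out-degrees at most $\Delta$.

For an irreducible adjacency matrix $A$, let $\lambda_1$ be the spectral radius, let $\mathbf x_1,\mathbf y_1$ be positive right and left eigenvectors, and put $\Pi=\mathbf x_1\mathbf y_1^T/\mathbf y_1^T\mathbf x_1$. In the undirected case the eigenvalues are $\lambda_1>\lambda_2\ge\cdots$, the positive unit eigenvector is $\mathbf q_1$, and the degree vector is $\mathbf d=A\mathbf 1$.

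Following [2], $\mathcal P$ is the class of series $f(z)=\sum_{k\ge0}c_kz^k$ with all $c_k>0$ and radius of convergence $R_f>0$. The subclass $\mathcal P_\infty$ is defined by $R_f=\infty$, and $\mathcal P^\infty$ by $R_f<\infty$ and $\sum c_kR_f^k=\infty$. For $0<t<t^*=R_f/\lambda_1$, the *$f$-subgraph centrality* and the *total $f$-communicability* are
$$SC_i(t)=[f(tA)]_{ii},\qquad TC_i(t)=[f(tA)\mathbf 1]_i .$$
The parameter is called $\beta$ when $f(z)=e^z$ and $\alpha$ when $f(z)=1/(1-z)$. In the second case $\mathbf{TC}$ is Katz centrality.

A vector $\mathbf s$ *refines* $\mathbf x$ if $x_i>x_j$ implies $s_i>s_j$. The two rankings then agree, except that $\mathbf s$ may break ties. In these terms, the theorem of [2] says the following for a fixed connected non-bipartite graph. Both measures refine $\mathbf d$ for $t$ near $0$. If $f\in\mathcal P_\infty\cup\mathcal P^\infty$, both refine $\mathbf q_1$ for $t$ near $t^*$, as does $f(tA)\mathbf v$ for each fixed $\mathbf v>\mathbf 0$.

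Our criterion uses the *share of short walks*,
$$\sigma_f(r,N)=\frac1{f(r)}\sum_{k\le N}c_kr^k,\qquad 0<r<R_f .$$
Logarithms are natural.

## 3. Bounds for the dominant eigenvector and the spectral gap

Throughout, $\delta=(2\Delta)^{-n^2}$. The first lemma is an instance of Liouville's classical norm argument.

**Lemma 1.** *Let $A$ be an irreducible 0–1 matrix of order at most $n$ with row sums at most $\Delta$. Any two unequal entries of $\Pi$ differ by at least $\delta$.*

*Proof.* Let $\chi$ be the characteristic polynomial. Then $\operatorname{adj}(\lambda_1I-A)=\chi'(\lambda_1)\Pi$ and $0<|\chi'(\lambda_1)|\le(2\Delta)^{n-1}$. The difference of two entries of $\operatorname{adj}(zI-A)$ is an integer polynomial $R(z)$. For any eigenvalue $\theta$, the rows of $\theta I-A$ have 1-norm at most $2\Delta$, so $|R(\theta)|\le2(2\Delta)^{n-1}\le(2\Delta)^n$.

If $R(\lambda_1)\ne0$, the product of $R(\theta)$ over the algebraic conjugates $\theta$ of $\lambda_1$ is a nonzero integer. These conjugates are eigenvalues, so $|R(\lambda_1)|\ge(2\Delta)^{-n(n-1)}$. Dividing by $|\chi'(\lambda_1)|$ gives the claim. ∎

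The next lemma rests on a spectral gap of size $\Delta^{-O(n)}$. A bound of this form is due to Coles and Pavlov [6]. We include a short proof of what we need.

**Lemma 2.** *There is an absolute constant $C_0$ such that for every digraph in $\mathcal D(n,\Delta)$, the entries of $(A/\lambda_1)^k-\Pi$ have modulus at most $\Delta^n$ for all $k\ge0$, and at most $\delta/4$ for $k\ge\Delta^{C_0n}$.*

*Proof.* Along each edge $(u,v)$ we have $x_1(v)\le\Delta x_1(u)$, so all ratios of entries of $\mathbf x_1$ are at most $\Delta^n$. Let $D=\operatorname{diag}(\mathbf x_1)$. The matrix $T=\lambda_1^{-1}D^{-1}AD$ is stochastic; let $\boldsymbol\pi$ be its stationary distribution. The entries of $(A/\lambda_1)^k=DT^kD^{-1}$ and of the limit $\Pi$ lie in $[0,\Delta^n]$, which proves the first claim. Also, for $l\le n$ the nonzero entries of $T^l$ are at least $\Delta^{-2n}$.

Let $T\mathbf g=\zeta\mathbf g$ with $\zeta\ne1$. Write $\zeta=(1-\varepsilon)\omega$ with $|\omega|=1$ and $0\le\varepsilon\le1$, and scale so that $\|\mathbf g\|_\infty=g(v)=1$. For $l\le n$,
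$$\sum_u[T^l]_{vu}\big(1-\operatorname{Re}(\omega^{-l}g(u))\big)=1-(1-\varepsilon)^l\le n\varepsilon ,$$
and all terms are nonnegative. Hence $|g(u)-\omega^l|\le\rho:=(2n\varepsilon\Delta^{2n})^{1/2}$ whenever a walk of length $l\le n$ leads from $v$ to $u$. In particular, $|g(u')-\omega g(u)|\le2\rho$ on every edge $(u,u')$.

Wielandt's bound on the exponent of a primitive matrix gives $A^{n^2}>0$. Thus $|g(u)-\omega^{n^2}|\le2n^2\rho$ for all $u$. Since $\boldsymbol\pi^T\mathbf g=0$, we get $2n^2\rho\ge1$, and so
$$\varepsilon\ge\Delta^{-2n}/(8n^5)\ge\varepsilon_0:=\Delta^{-10n}.$$

Therefore $B=T-\mathbf 1\boldsymbol\pi^T$ has spectral radius at most $1-\varepsilon_0$, and $\|B\|_\infty\le2$. Newton interpolation of $z^k$ at the eigenvalues of $B$, counted with multiplicity, gives for $k\ge n$
$$\|B^k\|_\infty\le\sum_{l<n}\binom kl(1-\varepsilon_0)^{k-l}3^l\le n(3k)^ne^{1-\varepsilon_0k}.$$
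For $k\ge\Delta^{20n}$ we have $\varepsilon_0k\ge\sqrt k$. The entries of $(A/\lambda_1)^k-\Pi=DB^kD^{-1}$ then have modulus at most $n(3k\Delta)^ne^{1-\sqrt k}$. This is below $\delta/4$ for all $k\ge\Delta^{C_0n}$ if $C_0$ is large. ∎

For the exponential we need a finer estimate, closely related to those of Liu, Tait and Wang [10]. Put
$$M_n=\max_{x\ge1}x^{\,n-2x}.$$
The maximizer solves $2x(1+\log x)=n$, so it is asymptotic to $n/(2\log n)$. Consequently $M_n^{1/n}\sim n/(2e\log n)$.

**Lemma 3.** *Let $n\ge3$. Every connected graph with at least two and at most $n$ nodes satisfies $\lambda_1-\lambda_2\ge1/(en^2M_n)$.*

*Proof.* We may assume $\lambda_1-\lambda_2<1/n$. Then there are at least three nodes, so $\lambda_1\ge\sqrt2$ and $\lambda_2>1$. Let $\mathbf y^\pm$ be the positive and negative parts of an eigenvector for $\lambda_2$, each scaled to unit length. Entrywise, $A\mathbf y^\pm\ge\lambda_2\mathbf y^\pm$.

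Let $u^\pm$ be a node at which $\mathbf y^\pm$ is largest, and let $d$ be the distance from $u^+$ to $u^-$. Testing $A^d$ on $(\mathbf y^++\mathbf y^-)/\sqrt2$ gives $\lambda_1^d\ge\lambda_2^d+1/n$. Hence $\lambda_1-\lambda_2\ge1/(n^2\lambda_1^{d-1})$.

The node $u^\pm$ has at least $\lambda_2$ neighbors in the support of $\mathbf y^\pm$. A shortest path from $u^+$ to $u^-$ contains only one neighbor of each endpoint. So $n\ge d+1+2(\lambda_2-1)$, and
$$\lambda_1^{d-1}\le(1+1/n)^n\lambda_2^{\,n-2\lambda_2}\le eM_n.\qquad∎$$

## 4. A family of slowly converging networks

We now build a graph with two nodes that the walk counts order one way for exponentially many steps, and that $\mathbf q_1$ orders the other way by a much smaller margin. First we force all large eigenvalues to lie near a root of the polynomial
$$P(z)=a(z+1)(z-a)-(a+1)^2 .$$
Then we make the margin proportional to a high power of $P(\lambda_1)$.

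### 4.1. Kites

Let $a\ge16$ and $L\ge4$ be integers. An *$(a,L)$-kite* is an induced subgraph formed by a clique on $a+2$ nodes and a path $p_0,\dots,p_L$ meeting the clique only in $p_0$. We require that exactly one edge leaves the kite, and that it joins $p_L$ to a node $p_{L+1}$.

**Lemma 4.** *Suppose a graph contains one or more disjoint $(a,L)$-kites, none of the nodes $p_{L+1}$ lies in one of them, and every node outside their cliques has degree at most $a/2$. Then each eigenvalue $\theta$ with $|\theta|>a/2$ satisfies*
$$a+1<\theta\le a+2,\qquad 0<|P(\theta)|\le5a^{1-2L}.$$
*Any two such eigenvalues, of the same graph or of different graphs, differ by at most $a^{-2L}$.*

*Proof.* The maximum degree is $a+2$, so $|\theta|\le a+2$. Take an eigenvector $\mathbf x$ with $\|\mathbf x\|_\infty=1$. A node outside the cliques at which $\mathbf x\ne0$ has a neighbor at which $|\mathbf x|$ is strictly larger. So the maximum is attained in a clique.

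For $d\le L$, let $m_d$ be the maximum of $|\mathbf x|$ over the nodes at distance at least $d$ from the cliques. If $d\ge1$ and $m_d>0$, the same observation shows that it is attained at some $p_d$. Hence $|\theta|m_d\le m_{d-1}+m_d$, and $m_L\le(|\theta|-1)^{-L}$.

Consider a kite in which $|\mathbf x|$ attains the value 1. Since $\theta\ne-1$, its clique nodes other than $p_0$ have a common value $\xi$. Put $x_l=x(p_l)$ and $x_{-1}=(a+1)\xi$. Then
$$x_0=(\theta-a)\xi,\qquad x_{l+1}=\theta x_l-x_{l-1}\quad(0\le l\le L).\tag{4.1}$$
The recurrence preserves $x_l^2-\theta x_lx_{l+1}+x_{l+1}^2$, which equals $-\xi^2P(\theta)$ at $l=-1$. Evaluating it at $l=L$ gives
$$|P(\theta)|\le\max\{1,(\theta-a)^2\}\,(a+4)\,(|\theta|-1)^{-2L}.\tag{4.2}$$
The right side is at most $(2a+2)^2(a+4)(a/2-1)^{-8}<1$. But $P>1$ on $(-\infty,-a/2]$, and $P\le P(a+1)=-1$ on $[a/2,a+1]$. Hence $\theta>a+1$, and (4.2) now gives $|P(\theta)|\le5a^{1-2L}$.

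Finally, $P(\theta)\neq0$ because $(a+1)^2/a$ is not an algebraic integer. The last assertion follows from $P'\ge a^2$ on $[a,\infty)$. ∎

### 4.2. A signed matrix whose resolvent has a zero of high order

**Lemma 5.** *There are absolute constants $K,h_0$ with the following property. Let $h\ge h_0$ be a power of two, let $a=h^2$, and let $m$ be a positive multiple of $h$. Then there is an irreducible symmetric matrix $S$ of order at most $Km$, with entries in $\{0,\pm1\}$, zero diagonal and at most $3h$ nonzeros per row, and there are indices $u\ne v$, such that*

*(i) $[S^k]_{uv}=0$ for $k<m$;*

*(ii) for real $z\ge a$, $[(zI-S)^{-1}]_{uv}=g(z)P(z)^m$ with $0<g(z)\le1$.*

*Proof.* We first allow edges of weight $w=\sqrt h$. Since $a=w^4$, the polynomial $P$ is a fixed integer combination of monomials $w^kz^l$ with $k\in\{0,4,8\}$ and $k+l\le9$.

Let $B$ be the matrix of the path on the positions $-8,\dots,9$, with weight $w$ on the edges to the left of $0$ and weight 1 on the others. Put $\chi(z)=\det(zI-B)$. Let $\varphi_b(z,w)$ be the characteristic polynomial of a path with $b$ nodes and all weights $w$, where $\varphi_0=1$. By Cramer's rule,
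$$\chi(z)\,[(zI-B)^{-1}]_{-k,\,9-s}=w^k\varphi_{8-k}(z,w)\,\varphi_s(z,1)\qquad(0\le k\le8,\ 0\le s\le9).$$
Here $\varphi_b(z,w)$ is $z^b$ plus an integer combination of the monomials $w^{2l}z^{b-2l}$ with $l\ge1$. By triangularity, the integer span of the right sides with $k$ even contains $w^kz^{8-k}z^s$ for all even $k\le8$ and all $s\le9$. Taking $s=k+l$ shows that it contains $z^8P(z)$. Thus
$$\tau(z):=\frac{z^8P(z)}{\chi(z)}=\sum_{\nu=1}^{K_0}\epsilon_\nu\,[(zI-B)^{-1}]_{i_\nu j_\nu},$$
where $\epsilon_\nu=\pm1$, each $i_\nu\le0$ is even, and each $j_\nu\ge0$. The number $K_0$, the signs and the positions do not depend on $h$.

Take terminal nodes numbered $0,\dots,m$, and call the first $u$ and the last $v$. Between any two consecutive terminals place $K_0$ copies of $B$. In the $\nu$th copy, join position $i_\nu$ to the earlier terminal with weight 1, and position $j_\nu$ to the later terminal with weight $\epsilon_\nu$. The resulting matrix $S_0$ is irreducible, has order at most $20K_0m$, and satisfies (i).

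Its norm is at most $2w+2K_0$. So for large $h$ and $z\ge a$, all eigenvalues of $zI-S_0$ are at least 1. The same is then true of its Schur complement $Z$ on the terminals. This matrix is tridiagonal with off-diagonal entries $-\tau(z)$, so
$$[(zI-S_0)^{-1}]_{uv}=\tau(z)^m/\det Z .$$
Since $\det Z\ge1$ and $\chi(z)\ge(z/2)^{18}\ge z^8$, the matrix $S_0$ satisfies (ii).

It remains to remove the weight $w$. Divide the $K_0m$ copies of $B$ into groups of $h$. Fix a group and a position $l\in\{-7,-5,-3,-1\}$. The $h$ coordinates at that position are coupled only to positions $l\pm1$ of the same group, through blocks $wI$. Transform these coordinates by the orthogonal matrix $U/\sqrt h$, where $U$ is a symmetric Hadamard matrix of order $h$. The blocks $wI$ become $U$.

Doing this for all groups and all four positions is an orthogonal similarity that fixes the terminals, so it preserves (i) and (ii). The new matrix $S$ has entries in $\{0,\pm1\}$ and zero diagonal, and its support contains that of $S_0$. Each row has at most $\max\{2h+2,2K_0\}\le3h$ nonzeros. ∎

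### 4.3. The construction

We need one fixed graph $H$ on 11 nodes. Take a 4-cycle containing a node $b$, a star with center $b'$ and four leaves, and two further nodes called hubs. Join both hubs to $b'$ and to the whole cycle. Join two leaves to the first hub and the other two to the second.

**Lemma 6.** *For all $l\ge0$ we have $[A_H^l\mathbf 1]_{b'}\ge[A_H^l\mathbf 1]_b$ and $[A_H^l]_{b'b'}\ge[A_H^l]_{bb}$. The first inequality is strict for $l=1$ and the second for $l=2$. The dominant eigenvector of $H$ has equal entries at $b$ and $b'$.*

*Proof.* From either $b$ or $b'$, exactly $2^s$ walks of length $s+1$ end at a given hub without visiting a hub earlier. Split each walk at its first visit to a hub, and each closed walk also at its last. This shows that walks visiting a hub contribute equally at $b$ and $b'$.

The remaining walks stay in the star or in the cycle. So the first difference is $2^l$ for odd $l$, the second is $2^{l-1}$ for even $l\ge2$, and each is zero otherwise. Since $A_H$ is primitive with $\lambda_1(H)>2$, the last claim follows on dividing by $\lambda_1(H)^l$ and letting $l\to\infty$. ∎

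**Lemma 7.** *There are absolute constants $\kappa_0>0$ and $\Delta_0$ such that the following holds for $\Delta_0\le\Delta\le n$. There exist a graph $G_{n,\Delta}\in\mathcal G(n,\Delta)$, nodes $i,j$ with $q_1(i)>q_1(j)$, and numbers $\eta>0$ and $N\ge\max\{6,\Delta^{\kappa_0n}\}$ such that*
$$\frac{W_k(j)-W_k(i)}{\lambda_1^k}\ \ge\ \begin{cases}0,&k<6,\\ \eta,&6\le k\le N,\\ -\eta\,\Delta^{-\kappa_0n^2},&k>N,\end{cases}$$
*both for $W_k(x)=[A^k\mathbf 1]_x$ and for $W_k(x)=[A^k]_{xx}$.*

*Proof.* Let $h$ be the largest power of two with $h^4\le\Delta$, and put $a=h^2$. Let $L$ be the largest multiple of $h$ with $11(24KL+L+a+6)\le n$. Set
$$m=12L,\qquad N=a^L,\qquad\eta=a^{-3L}.$$
We take $\Delta_0$ large. Then $a$ and $L$ are large, $\Delta^{1/3}\le a\le\sqrt n$, and $L\ge\kappa_1n$ for an absolute $\kappa_1>0$.

*The graph.* Take $S,u,v$ from Lemma 5. For each index $s$ create two nodes $s^+,s^-$. If $S_{ss'}=1$, join $s^\pm$ to $s'^{\pm}$. If $S_{ss'}=-1$, join $s^\pm$ to $s'^{\mp}$. Then add

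- a leaf $u^*$ attached to $u^+$;
- a root $o$ adjacent to $v^+$ and $v^-$;
- two nodes forming a triangle with $o$;
- an $(a,L)$-kite with $p_{L+1}=o$.

The resulting graph $Y$ is connected because $S$ is irreducible. Let $G=G_{n,\Delta}$ consist of one copy of $Y$ for each node of $H$, with the roots joined as in $H$. Its nodes are pairs, and its adjacency matrix is
$$A=I\otimes A_Y+A_H\otimes E,\qquad E=\mathbf e_o\mathbf e_o^T .$$
Outside the cliques of the kites, all degrees are at most $3h+1\le a/2$. Thus $G\in\mathcal G(n,\Delta)$, and Lemma 4 applies to both $G$ and $Y$. Writing $\lambda=\lambda_1(G)$ and $\mu=\lambda_1(Y)$, we obtain $0\le\lambda-\mu\le a^{-2L}$.

The vector $\mathbf q_1$ is the tensor product of positive eigenvectors of $A_H$ and of $A_Y+\lambda_1(H)E$. By Lemma 6,
$$q_1(b,v^\pm)=q_1(b',v^\pm).\tag{4.3}$$

*Comparing $b$ with $b'$.* Expand $A^k=\sum_lA_H^l\otimes B_{k,l}$, where $B_{k,l}\ge0$ is the sum of all products of $l$ factors $E$ and $k-l$ factors $A_Y$. By Lemma 6, each product contributes a nonnegative amount to $W_k(b',v^\pm)-W_k(b,v^\pm)$.

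For $k\ge6$ keep just one product: $A_YEA_Y^{k-2}$ for row sums, and $A_YE^2A_Y^{k-4}A_Y$ for diagonal entries. The difference is then at least $[A_Y^{k-2}]_{oo}$ or $[A_Y^{k-4}]_{oo}$, respectively.

The positive unit eigenvector $\mathbf y$ of $Y$ is largest in the clique, within distance $L+2$ of $o$. Hence $y(o)^2\ge\mu^{-2L-4}/n$. For even $l$ we have $[A_Y^l]_{oo}\ge y(o)^2\mu^l$. For odd $l\ge3$ we first traverse the triangle. So $[A_Y^l]_{oo}\ge\mu^{l-2L-7}/n$ for all $l\ge2$.

For $k\le N$ we have $(\mu/\lambda)^k\ge1/2$, and also $\mu^{-2L-11}/(2n)\ge2\eta$. Therefore
$$W_k(b',v^\pm)-W_k(b,v^\pm)\ \ge\ \begin{cases}0&\text{for all }k,\\ 2\eta\lambda^k&\text{for }6\le k\le N.\end{cases}\tag{4.4}$$

*Comparing $v^+$ with $v^-$.* For a vector $\mathbf z$ indexed by the rows of $S$, let $J\mathbf z$ have entries $\pm z_s$ at the nodes $(b,s^\pm)$ and zeros elsewhere. The contributions at the root cancel, so
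$$AJ\mathbf z=JS\mathbf z+z_u\mathbf e_{(b,u^*)}.\tag{4.5}$$
Put $\mathbf p=J\mathbf e_v$ and $D_k=W_k(b,v^+)-W_k(b,v^-)$. Then $D_k=\mathbf g^TA^k\mathbf p$, where $\mathbf g=\mathbf 1$ for row sums and $\mathbf g=\mathbf e_{(b,v^+)}+\mathbf e_{(b,v^-)}$ for diagonal entries. In both cases $\mathbf g^TJ=0$ and $\|\mathbf g\|_2\le\sqrt n$.

By (4.5) and Lemma 5(i), $A^k\mathbf p=JS^k\mathbf e_v$ for $k\le m$. Also $\|S\|_2/\lambda\le3h/a\le a^{-1/3}$. Hence
$$D_k=0\quad(k\le m),\qquad |D_k|\le\sqrt{2n}\,a^{-4L}\lambda^k\le\eta\lambda^k\quad(k>m).\tag{4.6}$$

Now let $\mathbf x$ be a unit eigenvector of $A$ whose eigenvalue satisfies $|\theta|>a/2$. By Lemma 4, $\theta>a+1$. Put $\mathbf z=(\theta I-S)^{-1}\mathbf e_v$ in (4.5) and multiply by $\mathbf x^T$. Lemma 5(ii) gives
$$\mathbf x^T\mathbf p=g(\theta)\,P(\theta)^m\,x(b,u^*).\tag{4.7}$$
By Lemma 4, this has modulus at most $a^{-Lm}$. All other eigenvalues have modulus at most $\lambda/2$. Expanding $\mathbf p$ in an orthonormal eigenbasis gives
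$$\|A^k\mathbf p\|_2^2\le\lambda^{2k}\big(na^{-2Lm}+2\cdot4^{-k}\big).$$
For $k>N$ we have $2^{-k}\le a^{-Lm}$, and so
$$|D_k|\le2na^{-12L^2}\lambda^k\le\eta\,a^{-L^2}\lambda^k\qquad(k>N).\tag{4.8}$$

*The pair.* Since $P(\lambda)\ne0$ and $\mathbf q_1>\mathbf 0$, equation (4.7) shows that $q_1(b,v^+)\ne q_1(b,v^-)$. Write $\{v^+,v^-\}=\{v_1,v_2\}$ with $q_1(b,v_1)>q_1(b,v_2)$, and take $i=(b,v_1)$ and $j=(b',v_2)$. By (4.3), $q_1(i)>q_1(j)$. Moreover,
$$W_k(j)-W_k(i)\ge W_k(b',v_2)-W_k(b,v_2)-|D_k| .$$
The lemma follows from (4.4), (4.6) and (4.8), with $\kappa_0=\kappa_1^2/3$. ∎

## 5. Thresholds for parameterized centrality measures

### 5.1. Undirected networks

Let $t_{TC}(n,\Delta)$ be the largest $t_0$ such that $\mathbf{TC}(t)$ is defined and refines $\mathbf d$ for all $0<t<t_0$ and all graphs in $\mathcal G(n,\Delta)$. Define $t_{SC}(n,\Delta)$ in the same way. Put $\psi(x)=x^2-\max\{0,2x-n\}^2$ and
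$$\Gamma_{TC}=\min\{\Delta,n/2\}^2,\qquad\Gamma_{SC}=\psi(\min\{\Delta,2n/3\}).$$
Both lie in $[\Delta^2/4,\Delta^2]$. For $\Delta=n$ they equal $n^2/4$ and $n^2/3$. We can now state the main result.

**Theorem 5.1.** *There are absolute constants $C,\kappa,\Delta_0>0$ such that the following hold for all $f\in\mathcal P$ and $2\le\Delta\le n$.*

*(i) As $\Delta\to\infty$, with implied constants depending only on $f$,*
$$t_{TC}(n,\Delta)=\frac{c_1}{c_2\Gamma_{TC}}\big(1+O(\Delta^{-1})\big),\qquad t_{SC}(n,\Delta)=\frac{c_2}{c_3\Gamma_{SC}}\big(1+O(\Delta^{-1})\big).$$

*(ii) Let $G\in\mathcal G(n,\Delta)$ and $0<t<t^*$. If*
$$\sigma_f(t\lambda_1,\Delta^{Cn})\le\Delta^{-Cn^2},\tag{5.1}$$
*then $\mathbf{SC}(t)$ and $\mathbf{TC}(t)$ refine $\mathbf q_1$. So does $f(tA)\mathbf v$ for every nonzero preference vector $\mathbf v\ge\mathbf 0$.*

*(iii) Let $\Delta\ge\Delta_0$, and let $n$ exceed a constant depending only on $f$. The graph $G_{n,\Delta}\in\mathcal G(n,\Delta)$ has nodes $i,j$ with $q_1(i)>q_1(j)$ such that $SC_i(t)<SC_j(t)$ and $TC_i(t)<TC_j(t)$ for every $t\in(0,t^*)$ with*
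$$\sigma_f(t\lambda_1,\Delta^{\kappa n})\ge\Delta^{-\kappa n^2}.\tag{5.2}$$
*The graph and the two nodes do not depend on $f$ or $t$.*

*Proof.* For (i), it suffices to consider $t=O(\Delta^{-2})$. Since $[A^k\mathbf 1]_i\le\Delta^k$ and $[A^k]_{ii}\le\Delta^{k-1}$ for $k\ge1$,
$$\frac{TC_i(t)-c_0}{t}=c_1d_i+c_2t[A\mathbf d]_i+O(\Delta^{-1}),\qquad\frac{SC_i(t)-c_0}{t^2}=c_2d_i+c_3t[A^3]_{ii}+O(\Delta^{-1}).\tag{5.3}$$
Suppose $d_i>d_j$. Let $Z$ be the set of common neighbors of $i$ and $j$, and let $X$ and $X'$ be the remaining neighbors of $i$ and $j$, respectively. Then $|X'|<|X|$. Edges between $X$ and $X'$ cancel in $[A\mathbf d]_j-[A\mathbf d]_i$, so
$$[A\mathbf d]_j-[A\mathbf d]_i\le|X'|\min\{\Delta,n-|X|\}\le\Gamma_{TC}.$$
Next, $[A^3]_{jj}$ counts ordered pairs of adjacent neighbors of $j$, and the pairs inside $Z$ are also counted by $[A^3]_{ii}$. We have $|Z|\ge2d_j-n$, and $\psi$ increases up to $2n/3$ and decreases afterwards. Hence
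$$[A^3]_{jj}-[A^3]_{ii}\le d_j^2-|Z|^2\le\psi(d_j)\le\Gamma_{SC}.$$
With (5.3) and $d_i-d_j\ge1$, these inequalities give the lower bounds in (i).

For the upper bounds, it suffices by (5.3) to attain each inequality up to $O(\Delta)$ with $d_i=d_j+1$.

- For $\mathbf{TC}$, let $d=\lfloor\min\{\Delta,n/2\}\rfloor-1$. Join a node $j$ of $K_d$ to the center $i$ of a star with $d$ leaves. The difference is $d^2-3d+2=\Gamma_{TC}+O(\Delta)$.
- For $\mathbf{SC}$, let $d=\lfloor\min\{\Delta,2n/3\}\rfloor-1$ and $z=\max\{1,2d+3-n\}$. Join a new node $j$ to all of $K_d$. Join a new node $i$ to $z$ nodes of $K_d$ and to $d+1-z$ new leaves. The difference is $d(d-1)-z(z-1)=\Gamma_{SC}+O(\Delta)$.

Both graphs lie in $\mathcal G(n,\Delta)$ for large $\Delta$.

For (ii), take $C=\max\{C_0,4\}$ and put $r=t\lambda_1$. Then
$$\frac{f(tA)}{f(r)}-\Pi=\sum_{k\ge0}\frac{c_kr^k}{f(r)}\Big((A/\lambda_1)^k-\Pi\Big).$$
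By Lemma 2 and (5.1), each entry has modulus at most $\Delta^{n-Cn^2}+\delta/4<\delta/2$. By Lemma 1, every strict inequality between two entries of $\Pi$ therefore holds between the same entries of $f(tA)$. If $q_1(i)>q_1(j)$, then $\Pi_{ii}>\Pi_{jj}$, and $\Pi_{iu}>\Pi_{ju}$ for all $u$. This proves (ii).

For (iii), take the graph and the pair of Lemma 7. Put $\kappa=\kappa_0/2$, $\varepsilon=\Delta^{-\kappa_0n^2}$ and $r=t\lambda_1$. For either measure, the score of $j$ minus the score of $i$ is at least
$$\eta\Big(\sum_{6\le k\le N}c_kr^k-\varepsilon\sum_{k>N}c_kr^k\Big).\tag{5.4}$$
Let $r_0=\min\{1,R_f/2\}$ and $K_f=f(r_0)/(c_6r_0^6)$. Take $n$ so large that $(1+K_f)2^{-\kappa n^2}<1$. Then $(1+K_f)\sqrt\varepsilon<1$.

If $r\le r_0$, the second sum is at most $K_fc_6r^6$, so (5.4) is positive. If $r>r_0$, then $\sum_{k<6}c_kr^k\le K_fc_6r^6$. In that case (5.2) gives
$$\sum_{6\le k\le N}c_kr^k\ge\frac{\sigma_f(r,N)f(r)}{1+K_f}\ge\frac{\sqrt\varepsilon\,f(r)}{1+K_f}>\varepsilon f(r),$$
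and (5.4) is again positive. ∎

The first consequence recovers the eigenvector limit of [2] and supplies its converse.

**Corollary 1.** *For $f\in\mathcal P$, the following are equivalent:*

*(a) $f\in\mathcal P_\infty\cup\mathcal P^\infty$;*

*(b) on every connected non-bipartite graph, $\mathbf{SC}(t)$ refines $\mathbf q_1$ for all $t$ near $t^*$;*

*(c) the same holds for $\mathbf{TC}(t)$.*

*If (a) fails, then on some such graph both measures strictly reverse the eigenvector order of a fixed pair of nodes for every $t\in(0,t^*)$.*

*Proof.* Fix $N$. If $f\in\mathcal P^\infty$, the numerator of $\sigma_f(r,N)$ stays bounded as $r\to R_f$, while $f(r)\to\infty$. If $f\in\mathcal P_\infty$, then $f$ outgrows every polynomial. In both cases $\sigma_f(r,N)\to0$, and part (ii) applies.

If (a) fails, then $\sigma_f(r,N)\ge c_0/\sum c_kR_f^k>0$ for all $r$ and $N$. For large $n=\Delta$, condition (5.2) then holds for every $t$. ∎

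Now fix either $\mathbf{SC}$ or $\mathbf{TC}$. Let $\beta^*(n,\Delta)$ be the least number such that the exponential measure refines $\mathbf q_1$ on all of $\mathcal G(n,\Delta)$ whenever $\beta>\beta^*(n,\Delta)$. Let $\varepsilon^*(n,\Delta)\le1$ be the largest number such that the resolvent measure does so whenever $0<1-\alpha\lambda_1<\varepsilon^*(n,\Delta)$.

**Corollary 2.** *For $\Delta_0\le\Delta\le n$ and large $n$, with absolute implied constants,*
$$\varepsilon^*(n,\Delta)=\Delta^{-\Theta(n^2)},\qquad\beta^*(n,\Delta)=\Delta^{\Theta(n)}.$$

*Proof.* For the resolvent, $1-r\le\sigma_f(r,N)\le(N+1)(1-r)$. For the exponential, Markov's inequality for the Poisson distribution and the bound $r^k\le2^N(r/2)^k$ for $k\le N$ give
$$1-r/N\le\sigma_f(r,N)\le2^Ne^{-r/2}.$$
Insert these bounds in (5.1) and (5.2), and use $1\le\lambda_1\le\Delta$. ∎

### 5.2. Directed networks

**Theorem 5.2.** *Let $G\in\mathcal D(n,\Delta)$ and $f\in\mathcal P$, and let $t\in(0,t^*)$ satisfy (5.1). For every nonzero $\mathbf v\ge\mathbf 0$, the broadcast scores $f(tA)\mathbf v$ refine $\mathbf x_1$ and the receive scores $f(tA^T)\mathbf v$ refine $\mathbf y_1$. The diagonal of $f(tA)$ refines the vector with entries $x_1(i)y_1(i)$.*

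*Proof.* Lemmas 1 and 2 hold on $\mathcal D(n,\Delta)$. As in the proof of Theorem 5.1(ii), $f(tA)$ inherits every strict inequality between entries of $\Pi$. Compare two rows, two columns or two diagonal entries. ∎

Since $\mathcal G(n,\Delta)\subset\mathcal D(n,\Delta)$, the lower bounds carry over. Hence Corollary 2 also holds for primitive digraphs.

## 6. The case of the matrix exponential

For the exponential, the unspecified constant in the exponent can be found. Let $\beta^*(n)$ be defined like $\beta^*(n,\Delta)$, but over all connected simple graphs with at most $n$ nodes, including bipartite ones.

**Theorem 6.1.** *For both exponential subgraph centrality and total communicability, and for all large $n$,*
$$n^{-15}M_n\le\beta^*(n,n)\le\beta^*(n)\le n^5M_n .$$
*In particular, $\beta^*(n)^{1/n}\sim n/(2e\log n)$.*

*Proof.* If $\beta>n^5M_n$, Lemma 3 gives
$$\|e^{\beta(A-\lambda_1I)}-\Pi\|_2\le e^{-n^3/e}<\tfrac12(2n)^{-n^2}.$$
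The upper bound then follows from Lemma 1, as in Theorem 5.1(ii).

For the lower bound, let $x$ attain $M_n$ and put
$$a=\lceil x\rceil,\qquad L=\lfloor(n-2a-10)/2\rfloor,\qquad\beta=a^{2L-2}.$$
Then $\beta\ge x^{n-2x-15}\ge n^{-15}M_n$. Join two cliques $Q,Q'$ of order $a+2$ by a path with $2L+5$ interior nodes. Attach a leaf to the path node $p$ at distance $\ell=L+1$ from $Q$, which is at distance $\ell+4$ from $Q'$. This graph has $2a+2L+10\le n$ nodes. Let $i$ be the interior path node adjacent to $Q$, and let $j$ be a node of $Q'$ off the path.

We first show that $q_1(i)>q_1(j)$. Write $\lambda=\lambda_1>a+1$, and define
$$X_{-1}=a+1,\qquad X_0=\lambda-a,\qquad X_{l+1}=\lambda X_l-X_{l-1}.$$
Let $\xi$ and $\xi'$ be the values of $\mathbf q_1$ on $Q$ and $Q'$ off the path. As in (4.1), the path entries from $Q$ to $p$ are $\xi X_l$, and those from $Q'$ to $p$ are $\xi'X_l$. So $\xi X_\ell=q_1(p)=\xi'X_{\ell+4}$.

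By the eigenvalue equation at $p$, the number $\xi X_{\ell+1}$ is the sum of the entries at two neighbors of $p$. Each is at least $q_1(p)/\lambda$, so $X_{\ell+1}\ge(2/\lambda)X_\ell$. The recurrence then gives $X_{l+1}\ge(\lambda/2)X_l$ for all $l>\ell$. Hence $\xi/\xi'\ge\lambda^2/4$, and
$$q_1(i)\ge\xi X_0/\lambda>\xi/\lambda>\xi'=q_1(j).$$

We next compare the scores at $\beta$. Interlacing gives $\lambda_2\ge a+1$, so $\lambda_1-\lambda_2\le a^{-2L}$ by Lemma 4. Deleting the edges outside the two cliques changes $A$ by a matrix of norm at most 3. Thus $\lambda_3\le3$ by Weyl's inequality.

Let $F$ be the orthogonal projector onto the first two eigenvectors of $A$. Let $F_0$ be the orthogonal projector onto the span of the indicator vectors of $Q$ and $Q'$. The Davis–Kahan $\sin\theta$ theorem and the choice of $\beta$ give
$$\|F-F_0\|_2=O(1/a),\qquad\|e^{\beta(A-\lambda I)}-F\|_2\le a^{-2}.$$
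Now $F_0\mathbf e_i=\mathbf 0$, $\|F_0\mathbf e_j\|_2^2=1/(a+2)$ and $[F_0\mathbf 1]_j=1$. Using $F_{uu}=\|F\mathbf e_u\|_2^2$ and $\sqrt n/a\to0$, we obtain
$$e^{-\beta\lambda}SC_i=O(a^{-2}),\qquad e^{-\beta\lambda}SC_j=(1+o(1))/a,$$
$$e^{-\beta\lambda}TC_i=o(1),\qquad e^{-\beta\lambda}TC_j=1+o(1).$$
For large $n$, both measures rank $j$ strictly above $i$. ∎

**Table 1.** Worst-case thresholds on $\mathcal G(n,n)$ as $n\to\infty$.

| Method | Degree ranking | Eigenvector ranking |
|---|---|---|
| Katz | $\alpha\sim4/n^2$ | $1-\alpha\lambda_1=n^{-\Theta(n^2)}$ |
| Resolvent subgraph | $\alpha\sim3/n^2$ | $1-\alpha\lambda_1=n^{-\Theta(n^2)}$ |
| Total communicability | $\beta\sim8/n^2$ | $\beta^{1/n}\sim n/(2e\log n)$ |
| Exponential subgraph | $\beta\sim9/n^2$ | $\beta^{1/n}\sim n/(2e\log n)$ |

## 7. Discussion

The two scales in (5.1) have different causes. The length $\Delta^{\Theta(n)}$ comes from the spectral gap. The share $\Delta^{-\Theta(n^2)}$ comes from near ties in $\mathbf q_1$, which even a very small weight on short walks can overturn.

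The exponential suppresses short walks exponentially fast in $\beta$, so near ties cost it only a polynomial factor. The resolvent suppresses them only in proportion to $1-\alpha\lambda_1$, so near ties determine its threshold. The spectral gap alone therefore does not predict when the Katz ranking reaches its limit.

These results concern every pair of nodes in the worst graph. They are compatible with the experiments of [2], in which the rankings of most of the real networks tested were close to the limit at moderate parameter values.

## 8. Related work

The qualitative limits, the classes of functions and the expansions behind (5.3) are due to Benzi and Klymko [2], who also pointed out the roles of triangles and of the spectral gap. The eigenvector limit of Katz centrality appears earlier in Bonacich and Lloyd [4]. Horton, Kloster and Sullivan [9] and Deniskin and Benzi [7] study parameter values at which subgraph centralities coincide. Bressan and Peserico [5] show that PageRank rankings can change completely within a tiny interval of damping factors.

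The closest quantitative work is that of Peserico and Pretto [12]. They bound the number of iterations that HITS needs to converge in rank, and show that it can be exponential in the number of nodes. The appearance of exponentially long walks is thus known for power iteration. A centrality $f(tA)$ mixes all lengths. Theorem 5.1 adds the second scale that this requires, and shows that both scales are needed for every $f\in\mathcal P$.

Stanić [13] conjectured that two cliques joined by a path minimize the spectral gap, and Liu, Tait and Wang [10] proved this for large $n$, with cliques of order asymptotic to $n/(2\log n)$. The graph in Theorem 6.1 is an asymmetric variant of theirs. We claim no novelty for the gap estimates in section 3.

Section 4 uses the rooted product of Godsil and McKay [8] and the standard two-fold lift of a signed graph, as in Bilu and Linial [3]. The idea of raising an exponentially small quantity to a power of order $n$ goes back to Mignotte's polynomials with close roots [11]. Abrams, Landau, Pommersheim and Srivastava [1] obtained quadratic exponents of this kind for eigenvalue gaps of integer matrices.

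## 9. Conclusions

We have replaced both limits in the theorem of Benzi and Klymko by worst-case thresholds, made the eigenvector threshold uniform in the preference vector, and shown that their growth hypothesis cannot be weakened. The degree thresholds are asymptotically exact. Without a degree bound, the threshold for the exponential on undirected graphs is determined up to a polynomial factor.

The constants $\kappa$ and $C$ in Theorem 5.1 do not match, so the exact exponent for the resolvent remains open. The lower bound of Theorem 5.1(iii) does not cover maximum degrees below $\Delta_0$, and we have not studied how exact ties in the limiting rankings are broken.
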